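\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\bP}{\mathbb P}
\newcommand{\bE}{\mathbb E}
\newcommand{\Val}{\mathit{Val}}
\newcommand{\An}{\mathrm{An}}
\newcommand{\View}{\mathrm{View}}
\newcommand{\Fix}{\mathrm{Fix}}
\newcommand{\cF}{\mathcal F}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\ }
\newcommand{\done}{\hfill$\blacksquare$\par\medskip}

\begin{document}
\title{The Price of Atomic Intervention in Causal Bayesian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent pursuing a desired outcome may fix her driver variables in advance, or she may set each of them in response to its ancestors. How much can she lose by fixing them? We answer this question exactly, for every causal graph and every level $j\ge1$ of the policy hierarchy of Nobandegani and Psaromiligkos. The largest factor by which class-$j$ policies can outperform atomic interventions is the maximum number of fixed points of a discrete dynamical system on an explicit digraph. Its logarithm is thus a guessing number. For one target and $q$-valued drivers the factor is $q^{\kappa}$, where $\kappa$ is the value of a maximum flow. When the numbers of values are also unknown, we prove a graphical dichotomy. Either policies can succeed surely while atomic interventions almost never do, or the two success probabilities obey a power law. We give the sharp general bound on its exponent. For targets with disjoint basins of causes, the exponent equals an index coding capacity.
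\end{abstract}

\section{Introduction}
People often act on their surroundings by routine: they choose some settings and keep to them. The alternative, watching and reacting, takes attention and memory. Nobandegani and Psaromiligkos \cite{NP} arranged these ways of controlling a Causal Bayesian Network (CBN) in a hierarchy. An Intervention Policy (IP) of class $j$ sets a variable according to its ancestors at most $j$ generations back, and atomic interventions sit in class $0$. They observe that climbing the hierarchy never hurts and sometimes helps. They also give an algorithm, $\mathcal C^\ast$, whose output $\mathcal X^\ast$ is a sufficient set of drivers at the top level. They do not ask how much the climb is worth.

We pose that question for their agent, who knows the graph but not its parameters: \emph{(Q.1) By what factor can class-$j$ policies outperform the best atomic intervention? (Q.2) What can be guaranteed if she does not even know how many values her drivers have?}

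The answer to (Q.1) depends on cycles, although the causal graph has none. Conditional on success, an observation can carry information about an action that has not yet been taken. We record these dependences in a \emph{feedback digraph} and prove that the factor is exactly the maximum number of fixed points of a map on that digraph (Proposition~1). Every digraph arises in this way. For a single target the answer reduces to counting disjoint paths (Proposition~2). The agent can meet the guarantee without knowing any parameter, by repeating the actions of one successful run.

For (Q.2), we characterize the graphs in which the atomic success probability is at least a fixed power of the best success probability (Proposition~3). We determine the best power in two families of graphs (Propositions~4 and~5).

\section{Notation and Terminology}
Let $G=(V,E)$ be a finite Directed Acyclic Graph (DAG). The intervenable nodes, which we call \emph{drivers}, form the set $V_i$. The \emph{targets} form a nonempty set $O$ disjoint from $V_i$.\footnote{When maximizing, an intervenable target is best clamped at its desired value, after which it acts as a constant.} All other nodes are \emph{free}. Each target has a desired value, and \emph{success} means that all targets take their desired values. Let $\An_j(x)$ be the set of nodes with a directed path of length between $1$ and $j$ to $x$, for $j\in\{0,1,\dots,\infty\}$.

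Except in Section~\ref{sec:unknown}, each driver $x$ has a given finite value set $\Val(x)$ of size at least two. We put $\Val(X)=\prod_{x\in X}\Val(x)$. A \emph{parametrization} chooses finite value sets for the other nodes and a Conditional Probability Distribution (CPD) for every node.

A class-$j$ intervention selects some drivers and replaces the CPD of each selected $x$ by a CPD $\pi_x(\,\cdot\mid\An_j(x))$. Let $v_j$ be the largest success probability so obtained. For $j\ge1$ we may select all drivers, because their original CPDs are themselves class-$j$ IPs. The success probability is affine in each row of each IP, so some optimal policy is deterministic. The \emph{atomic table} is
\[
\psi(a)=\bP(\text{success}\mid do(V_i=a)),\qquad a\in\Val(V_i).
\]
We have $v_0\ge\max_a\psi(a)$, with equality if the original CPDs of the drivers are constants. They are constants in all our constructions unless we say otherwise.

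\head{Def. (Map on a Digraph):} Let $D$ be a digraph on $V_i$, with loops allowed. A \emph{map on $D$} is a function $f:\Val(V_i)\to\Val(V_i)$ whose coordinate $f_x$ depends only on the in-neighbors of $x$. Put $\Fix f=\{a:f(a)=a\}$ and $\Phi(D)=\max_f|\Fix f|$.

\medskip
If all drivers have $q$ values, $\log_q\Phi(D)$ is Riis's \emph{guessing number} \cite{Riis,GR}. The next lemma is standard \cite{Riis,Aracena}.

\head{Lemma 1. (Cycles vs Fixed Points):} \emph{If $D$ is acyclic, every map on $D$ has exactly one fixed point. Otherwise some map has none and some map has at least two. If $Z$ meets every cycle of $D$, then $\Phi(D)\le|\Val(Z)|$.}

\head{Proof:} Once the values on $Z$ are given, the other fixed-point equations have a unique solution, found in topological order. This proves the first and last claims. On a cycle, copying a bit from each vertex to the next gives two fixed points, if the map is constant off the cycle. Negating the bit at one vertex gives none. \done

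\section{Motivating Examples}
Let all drivers have $q$ values.

First, take a free root $u$, drivers $y,x_1,\dots,x_k$, and edges $u\to o$, $u\to y$ and $y\to x_i\to o$. Let $u$ hold $k$ independent uniform symbols, and let the target $o$ require each $x_i$ to equal the $i$th symbol. Atomic interventions succeed with probability $q^{-k}$. In class $1$ the driver $y$ can relay one symbol, which gains a factor $q$. In class $2$ each $x_i$ sees $u$, which gains $q^k$. So drivers outside $\mathcal X^\ast=\{x_1,\dots,x_k\}$ can matter as bottlenecks.

Second, take $u_1\to o_1\leftarrow x_1$ and $u_2\to o_2\leftarrow x_2$, together with $u_2\to x_1$ and $u_1\to x_2$. Let $u_1,u_2$ be independent uniform symbols, and let $o_i$ require $x_i=u_i$. Neither driver learns anything about the symbol it must match. Yet if each copies what it sees, both succeed whenever $u_1=u_2$, and the success probability rises from $q^{-2}$ to $q^{-1}$. This is a familiar hat game. We shall see that no parametrization gains more than $q$ here, and that deleting $u_1\to x_2$ removes all gain.

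\section{Feedback Digraph}
\subsection{Basins and Views}
A \emph{free path} is a directed path with at least one edge whose interior nodes are all free. For a target $o$, let $T_o$ consist of $o$ and the free nodes with a free path to $o$. Let $X_o$ be the set of drivers with a free path to $o$. The output of $\mathcal C^\ast$ is $\mathcal X^\ast=\bigcup_oX_o$.

\head{Def. (Basin):} Join two targets $o,o'$ if $T_o\cap T_{o'}\ne\varnothing$. A \emph{basin} $B$ is the union of the sets $T_o$ over one connected component of the resulting graph. The union of the corresponding sets $X_o$ is denoted by $X_B$.

\medskip
Basins are disjoint. Every parent of a node of $B$ is a free node of $B$, a target, or a member of $X_B$.

\head{Def. (View):} For a driver $x$, $\View_j(x)$ is the smallest set that contains $\An_j(x)\setminus O$ and contains the non-target parents of each of its free members.

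\medskip
Thus a view consists of non-target ancestors of $x$. It holds what $x$ sees directly and what free nodes can pass on to it.

\subsection{Graphical Representation}
\head{Def. (Feedback Digraph):} The digraph $D_j$ has vertex set $V_i$. It has an arc $y\to x$, with $y=x$ allowed, iff
\begin{itemize}
\item[(i)] $y\in\View_j(x)$, or
\item[(ii)] $y\in X_B$ for some basin $B$ that meets $\View_j(x)$.
\end{itemize}

Arcs of type (i) follow the causal order, while those of type (ii) need not. In the first example, $D_1$ has the arcs $y\to x_i\to y$, and $D_2$ adds all arcs $x_i\to x_{i'}$, including loops. In the second example, $D_j$ is a cycle of length two.

\section{Price of Atomic Intervention: Formalization}
\head{Def. (Price):} The price $\Gamma_j$ is the least number such that $v_j\le\Gamma_jv_0$ for all parametrizations.

\head{Proposition 1.} \emph{For every $(G,V_i,O)$ and every $1\le j\le\infty$,}
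\[
\Gamma_j=\Phi(D_j).
\]
\emph{A single parametrization has $v_j=\Phi(D_j)\,v_0>0$ for all these $j$.}

\subsection{Justification}
\head{On the Upper Bound:} A policy collects entries of the atomic table, one for each fixed point of a random map.

\head{Lemma 2. (Policies as Maps):} \emph{For every parametrization and every class-$j$ policy $\pi$ on $V_i$, there is a random map $f$ on $D_j$ such that, for all $a$,}
\begin{equation}\label{eq:fix}
\bP_\pi(\text{success},\,V_i=a)=\psi(a)\,\Pr[f(a)=a].
\end{equation}

\head{Proof:} Evaluate all targets at their desired values throughout. Let $z$ range over assignments to the free nodes, and let $U$ be the set of free nodes outside all basins.

The product of the CPDs of the nodes of a basin $B$ depends only on $z_B$ and $a_{X_B}$. Write it as $\psi_B(a_{X_B})\,Q_B(z_B\mid a_{X_B})$, where $\psi_B$ is its sum over $z_B$ and $Q_B$ is a CPD, chosen arbitrarily where $\psi_B=0$. No node of $U$ has a child in a basin. Hence under $do(V_i=a)$ the nodes of $U$ sum out, and $\psi=\prod_B\psi_B$. The left side of (\ref{eq:fix}) therefore equals
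\begin{equation}\label{eq:sum}
\psi(a)\sum_z\ \prod_BQ_B(z_B\mid a_{X_B})\prod_{u\in U}\bP(z_u\mid par(u))\prod_{x\in V_i}\pi_x(a_x\mid\An_j(x)).
\end{equation}

Draw one outcome, independently, from every row of every CPD in this sum. These draws define $f$ as follows. Given $a$, read $z_B$ from row $a_{X_B}$ of $Q_B$. Then read the values $z_u$, $u\in U$, in topological order. Finally, read $f_x(a)$ from the row of $\pi_x$ specified by $a$ and $z$. The term indexed by $z$ in the sum is the probability that this procedure produces $z$ and returns $a$. So the sum is $\Pr[f(a)=a]$.

It remains to check that $f$ is a map on $D_j$. Fix $x$. We claim that the value used for each node of $\View_j(x)$ depends only on coordinates of $a$ at in-neighbors of $x$. For a driver this is (i), and for a free node of a basin it is (ii). For a node of $U$ it follows by induction in topological order, since its parents are targets or lie in the view. These values determine $f_x(a)$. \done

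\head{On the Lower Bound:} Conversely, the basins can announce guesses of the actions to come, and the targets can verify them.

\head{Lemma 3. (Maps as Policies):} \emph{Put $\varepsilon=\prod_B|\Val(X_B)|^{-|B\setminus O|}$, and choose any functions $\chi_B:\Val(X_B)\to[0,1]$. There is a parametrization with $\psi=\varepsilon\prod_B\chi_B$ in which, for every $j\ge1$ and every map $f$ on $D_j$, some class-$j$ policy succeeds with probability $\sum_{a\in\Fix f}\psi(a)$.}

\head{Proof:} Let the free nodes \emph{keep records}: the value of each includes a copy of the values of its non-target parents. Then $\An_j(x)$ reveals all of $\View_j(x)$, and the parents of a target $o$ reveal $T_o\setminus\{o\}$ and $X_o$. In addition, each free node of a basin $B$ draws an independent uniform \emph{ticket} from $\Val(X_B)$.

Say that $o$ \emph{passes} if the tickets in $T_o$ coincide and agree with the actual values of $X_o$. A target takes its desired value iff it passes, with one modification. One designated target in each basin $B$, when it passes, takes its desired value only with probability $\chi_B(t)$, where $t$ is the ticket it sees. If $B$ has no free node, then $B=\{o\}$, and we let $t$ be the actual value of $X_B$, which $o$ sees directly.

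Let $E_a$ be the event that, for every $B$, all tickets in $B$ equal $a_{X_B}$. Its probability is $\varepsilon$ under any intervention. The sets $T_o$ within a basin are connected through shared free nodes. Consequently, when the drivers play $a$, all targets pass iff $E_a$ holds. This gives $\psi=\varepsilon\prod_B\chi_B$.

Given $f$, let each driver $x$ play $f_x$, obtaining the argument for an in-neighbor $y$ as follows. If (i) holds, it uses the actual value of $y$. Otherwise it uses the $y$-coordinate of a fixed ticket in its view, which exists by (ii).

If the drivers play $a$ and all targets pass, then $E_a$ holds. All arguments then agree with $a$, so $f(a)=a$. Conversely, suppose that $E_a$ holds and $f(a)=a$. Each argument is a ticket coordinate or the action of an earlier driver. By induction in topological order the drivers play $a$, and so all targets pass. Hence the probability of succeeding with actions $a$ is $\psi(a)$ if $a\in\Fix f$, and zero otherwise. \done

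\head{Proof of Proposition 1:} Summing (\ref{eq:fix}) over $a$ gives $v_j\le\Phi(D_j)\max_a\psi(a)\le\Phi(D_j)v_0$. Lemma~3 with all $\chi_B=1$ gives $v_0=\varepsilon$ and $v_j\ge\varepsilon\,\Phi(D_j)$ for all $j\ge1$. \done

\subsection{Consequences}
\head{Corollary 1.} \emph{Let $1\le j\le\infty$.}
\begin{itemize}
\item[(a)] \emph{We have $v_0=v_j$ in all parametrizations iff $D_j$ is acyclic.}
\item[(b)] \emph{We have $v_j\le\max_f\sum_{a\in\Fix f}\psi(a)$, where $f$ ranges over maps on $D_j$. For each atomic table $\psi$, this bound is an equality in some parametrization with table $\varepsilon\psi$.}
\item[(c)] \emph{Let a class-$j$ policy succeed with probability $\delta>0$. An agent who is shown the actions of one random successful run, and clamps them in a fresh run, succeeds with probability at least $\delta/\Phi(D_j)$.}
\end{itemize}

\head{Proof:} Part (a) follows from Proposition~1 and Lemma~1. Part (b) follows from Lemmas~2 and~3, with $\chi_B=\psi_B$. For (c), put $p(a)=\Pr[f(a)=a]$, so that $\sum_ap(a)\le\Phi(D_j)$ and $\sum_a\psi(a)p(a)=\delta$. The agent succeeds with probability $\delta^{-1}\sum_a\psi(a)^2p(a)$. By Cauchy--Schwarz this is at least $\delta/\Phi(D_j)$. \done

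By Proposition~1, knowing all the parameters would not improve the worst-case guarantee in (c).

Every digraph $D$ is a feedback digraph. For each vertex $x$ create a free root $u_x$ and a target $o_x$, with edges $u_x\to o_x\leftarrow x$. For each arc $y\to x$ add the edge $u_y\to x$. The basins are the sets $\{u_x,o_x\}$, and $D_j=D$ for all $j\ge1$. Any general formula for the price must therefore compute guessing numbers. For example, the known values for the undirected pentagon \cite{Riis,AHLSW} give the price $5$ for binary drivers, and $q^{5/2}$ when $q$ is a square.

\section{Price of Atomic Intervention: Algorithm for One Target}
Suppose $O=\{o\}$. Call a driver a \emph{sensor} if its view meets $T_o$. Let $H_j$ be the DAG formed by the arcs of type (i). Let $\kappa_j$ be the largest number of vertex-disjoint directed paths in $H_j$ from sensors to $\mathcal X^\ast$, where one-vertex paths are allowed. Backward chaining finds $T_o$, $\mathcal X^\ast$ and the views, and one maximum flow computation then finds $\kappa_j$.

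\head{Proposition 2.} \emph{If there is one target and every driver has $q$ values, then $\Gamma_j=q^{\kappa_j}$ for $1\le j\le\infty$. Some parametrization has $v_j=1$ and $v_0=q^{-\kappa_j}$. Hence the largest possible difference $v_j-v_0$ is $1-q^{-\kappa_j}$.}

\head{Proof:} The digraph $D_j$ consists of $H_j$ and all arcs from $\mathcal X^\ast$ to sensors. Since $H_j$ is acyclic, every cycle of $D_j$ contains a path of $H_j$ from a sensor to $\mathcal X^\ast$. By Menger's theorem, some $\kappa_j$ vertices meet all such paths. Lemma~1 and Proposition~1 give $\Gamma_j\le q^{\kappa_j}$, and so $v_j-v_0\le1-q^{-\kappa_j}$.

Now take $\kappa_j$ disjoint paths. For each, choose a free node of $T_o$ in the view of its first vertex, and let that node draw a separate uniform $q$-valued symbol for the path. Let the free nodes keep records. Let $o$ require the last vertex of each path to equal the symbol of that path. Copying along the paths succeeds surely, while $\psi(a)=q^{-\kappa_j}$ for all $a$. \done

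In $H_\infty$, every descendant of a sensor is a sensor. So $\kappa_\infty$ is just the number of members of $\mathcal X^\ast$ that have an ancestor in $T_o$.

\section{On Unknown Value Sets}\label{sec:unknown}
We turn to (Q.2), and let a parametrization choose the value sets of the drivers too. In both motivating examples the ratio $v_\infty/v_0$ is then unbounded. The examples still differ: the first has $v_\infty=1$, whereas the hat game has $v_0=v_\infty^2$.

\head{Def. (Exponent):} Let $\theta$ be the least number in $[1,\infty)$ such that $v_0\ge v_\infty^{\theta}$ in all parametrizations. If there is no such number, put $\theta=\infty$.

\medskip
Let $K_o$ be the set of free ancestors of members of $X_o$. Let $n=|\bigcup_oK_o|$, the number of free ancestors of $\mathcal X^\ast$.

\head{Proposition 3.} \emph{If $T_o\cap K_o\neq\varnothing$ for some target $o$, then there are parametrizations with $v_\infty=1$ and $v_0$ arbitrarily small, so $\theta=\infty$. Otherwise $\theta\le2^n$, and for each $n\ge1$ some graph attains this bound. Moreover, $\theta=1$ iff $D_\infty$ is acyclic.}

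\subsection{Justification}
Fix a parametrization and an optimal deterministic class-$\infty$ policy. Write each non-driver $r$ as a function of its parents and of an independent finite noise variable $\omega_r$ with full support. Alter the run so that all mechanisms and IPs read each target as having its desired value. This preserves the success event, because the two runs agree up to the first target that fails.

In the altered run, the action of each driver is a function of the noise at its free ancestors. In particular, the actions of $X_o$ are a function $A_o(\omega_{K_o})$. The indicator that $o$ takes its desired value is a function $h_o(\omega_{T_o},a_{X_o})$, which does not depend on the intervention. Therefore
\begin{equation}\label{eq:noise}
\psi(a)=\bE\prod_oh_o(\omega_{T_o},a_{X_o}),\qquad v_\infty=\bP(W),
\end{equation}
where $W=\{\omega:\ h_o(\omega_{T_o},A_o(\omega_{K_o}))=1\text{ for all }o\}$.

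\head{Def. (Hybrid Exponent):} Let $\omega,\omega'$ be independent samples from a finite product probability space with coordinate set $K$. For $S\subseteq K$, the \emph{hybrid} $\omega^S$ agrees with $\omega$ on $S$ and with $\omega'$ elsewhere. For a nonempty family $\cF$ of subsets of $K$, let $s(\cF)$ be the least $s\ge1$ such that
\[
t_{\cF}(Y):=\bP(\omega^S\in Y\text{ for all }S\in\cF)\ \ge\ \bP(Y)^s
\]
for all such spaces and all events $Y$.

\medskip
This is the partite Sidorenko exponent of the hypergraph whose edges are the hybrids. The bounds on $s(\cF)$ in the next lemma are standard.

\head{Lemma 4. (Exponent vs Hybrids):} \emph{We have $|\cF|\le s(\cF)\le2^{|K|}$. If $T_o\cap K_o=\varnothing$ for all $o$, and $K$ is a set of free nodes containing every $K_o$, then $\theta\le s(\{T_o\cap K:o\in O\})$.}

\head{Proof:} Number the coordinates. Let $b_i$ be the probability that $\omega^S\in Y$ for all $S\subseteq\{1,\dots,i\}$, so $b_0=\bP(Y)$. Condition on everything except $\omega_i$ and $\omega'_i$. The requirements with $i\in S$ and those with $i\notin S$ then form two independent events of equal probability. Thus $b_i\ge b_{i-1}^2$, which gives $s(\cF)\le2^{|K|}$.

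Next, use the uniform space $\{1,\dots,m\}^K$, and put each point in $Y$ independently with probability $1/2$. The hybrids are distinct unless $\omega_i=\omega'_i$ for some $i$. So $\bE\,t_{\cF}(Y)\le2^{-|\cF|}+|K|/m$, while $\bE\,\bP(Y)^s\ge2^{-s}$. Letting $m\to\infty$ gives $s(\cF)\ge|\cF|$.

For the last claim, put $\cF=\{T_o\cap K:o\in O\}$ and $s=s(\cF)$. Draw an independent copy $\omega'$ of the noise on $K$. Clamp $\mathcal X^\ast$ at the actions the policy takes on $\omega'$, and clamp the other drivers arbitrarily. Let $\xi$ be the actual noise outside $K$, and let $W_\xi$ be the corresponding section of $W$. Since $K_o$ avoids $T_o$, the condition $\omega^{T_o\cap K}\in W_\xi$ implies $h_o(\omega_{T_o},A_o(\omega'_{K_o}))=1$. By (\ref{eq:noise}) and Jensen's inequality,
\[
v_0\ge\bE_\xi\,t_{\cF}(W_\xi)\ge\bE_\xi\,\bP(W_\xi)^s\ge v_\infty^s .
\]
\done

This bound is exact in the following graphs, whose targets share a cause that no driver sees. Given a nonempty family $\cF$ of subsets of $\{1,\dots,k\}$, let $G_{\cF}$ have free roots $c,u_1,\dots,u_k$, drivers $x_1,\dots,x_k$, and edges $u_i\to x_i$. For each $S\in\cF$, add a target $o_S$ whose parents are $c$, the $u_i$ with $i\in S$, and the $x_i$ with $i\notin S$.

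\head{Proposition 4.} \emph{The graph $G_{\cF}$ has $\theta=s(\cF)$.}

\head{Proof:} Lemma~4 with $K=\{u_1,\dots,u_k\}$ gives $\theta\le s(\cF)$. Conversely, let $Y$ be an event in a product of finite probability spaces $(\Omega_i,P_i)$. Give $u_i$ and $x_i$ the values $1,\dots,m$, with $u_i$ uniform. Let $c$ consist of tables $c_i:\{1,\dots,m\}\to\Omega_i$ with independent entries of law $P_i$. The target $o_S$ forms the point with coordinates $c_i(u_i)$ for $i\in S$ and $c_i(x_i)$ for $i\notin S$, and requires it to lie in $Y$.

The policy $x_i=u_i$ succeeds with probability $\bP(Y)$. Under $do(V_i=a)$, given that $u_i\ne a_i$ for all $i$, the points formed by the targets are hybrids of two independent samples. Hence $\bP(Y)^\theta\le v_0\le t_{\cF}(Y)+k/m$. Let $m\to\infty$. \done

\head{Proof of Proposition 3:} Suppose that $r\in T_o\cap K_o$ is an ancestor of $x\in X_o$. Let $r$ draw a uniform $q$-valued symbol, and let the free nodes keep records. Let $o$ require $x$ to equal the symbol, and let the other targets always take their desired values. Then $v_\infty=1$ and $v_0=1/q$.

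If there is no such $r$, Lemma~4 gives $\theta\le2^n$. By Lemma~4 and Proposition~4, equality holds for $G_{\cF}$ when $\cF$ consists of all subsets of $\{1,\dots,n\}$. The last claim is Corollary~1(a). \done

\subsection{Targets with Disjoint Basins}
Suppose now that the sets $T_o$ are pairwise disjoint and that $T_o\cap K_o=\varnothing$ for all $o$. Put $T=\bigcup_oT_o$. The graph defines an instance of \emph{index coding} \cite{BBJK}. There is one message for each $r\in T$, ranging over $M_r\ge1$ values. Receiver $o$ knows the messages in $K_o\cap T$ and wants those in $T_o$. A \emph{code of size $L$} is a function of all the messages, with $L$ values, whose broadcast lets every receiver recover what it wants without error. Writing $M=\prod_rM_r$, the \emph{sum capacity} is
\[
\sigma=\sup\frac{\ln M}{\ln L},
\]
taken over all message sizes with $M>1$ and all codes. We have $1\le\sigma\le|O|$, since $L\ge\prod_{r\in T_o}M_r$ for each $o$.

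\head{Proposition 5.} \emph{Under these assumptions, $\theta=\sigma$.}

\medskip
The proof is in the Appendix. It turns any CBN in which policies outperform atomic interventions into an index code.

For an illustration, take $\cF=\{\{1\},\{2\},\{3\}\}$ and delete $c$ from $G_{\cF}$. Receiver $i$ knows the two messages $u_{i'}$ with $i'\ne i$. Broadcasting $u_1+u_2+u_3$ shows that $\theta=\sigma=3$. With $c$ present, the hybrids form the \emph{triforce} hypergraph, whose exponent is $4$ (\cite{FSSSZ}; the argument is recalled in the Appendix). Thus adding a common cause that no driver observes raises $\theta$ from exactly $3$ to exactly $4$.

\section{On Minimin/Minimax Objectives}
We return to fixed value sets for the drivers. Suppose first that the agent wishes to \emph{minimize} the probability of the target event. If $D_j$ is acyclic, Lemmas~1 and~2 show that the value of each class-$j$ policy is an average of entries of $\psi$. Atomic interventions are then optimal. If $D_j$ has a cycle, apply Lemma~3 with $\chi_B=1$ to a map without fixed points. A class-$j$ policy makes the event impossible, while every class-$0$ intervention gives it probability $\varepsilon>0$. For minimization the price is therefore either $1$ or infinite.

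The minimax objective of \cite{NP} rests on their observation that, for $j\ge1$, an agent who is forced to intervene on a set $X$ can always match the unperturbed system. This fails for $j=0$, and we can now give the sharp replacement. Let $D_1^X$ be the class-$1$ feedback digraph obtained by taking $X$ as the set of drivers. The original CPDs of $X$ form a class-$1$ policy, so Lemma~2 gives
\[
\bP(\text{success})\le\Phi(D_1^X)\,\max_{a\in\Val(X)}\bP(\text{success}\mid do(X=a)).
\]
If the value sets outside $X$ are unrestricted, equality is attained with both sides positive. To see this, apply Lemma~3 with $\chi_B=1$ to a map with the most fixed points, and install the resulting policy as the original CPDs of $X$.

\section{Related Work}
Graphical work on the value of observations has mainly asked whether that value can be positive. Lee and Bareinboim \cite{LB} give conditions under which part of a policy's scope is redundant. Van Merwijk, Carey and Everitt \cite{MCE} prove a complete criterion for soluble influence diagrams, and Carey, Lee and Evans \cite{CLE} obtain partial results for insoluble ones. Gultchin et al.\ \cite{GABC} give conditions for the optimality and suboptimality of hard interventions with a single target. Their question is that of Corollary~1(a). Proposition~1 determines the size of the gain, for any number of targets and without a solubility assumption.

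The closest quantitative result we know is due to Berker et al.\ \cite{Berker}. For extensive-form decision problems without absentmindedness, they express the largest multiplicative gain from added information as a maximum of fractional chromatic numbers. Their payoffs may depend on the whole history. Against an uninformed agent, their formula gives the largest number of action profiles that a deterministic policy can produce. In our hat game that number is $q^2$, whereas the price is $q$. The difference arises because success must factor according to the causal graph. Their characterization also concerns a fixed tree, and so does not address (Q.2).

Guessing numbers were introduced by Riis \cite{Riis} in the study of network coding, and the CBNs that realize arbitrary digraphs above are his games. Lemma~2 shows that this invariant bounds all parametrizations of all CBNs, including those in which actions alter later observations. Drawing the rows of a CPD in advance is the response-function representation of Balke and Pearl \cite{BP}. The tickets of Lemma~3 adapt the idea of simulating a causal loop by postselection \cite{Lloyd}. The covering step in the Appendix is the known passage from guessing strategies to index codes \cite{AHLSW}.

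Finally, \cite{NP} contrasts CBNs with the linear systems of structural control theory \cite{Lin}. Proposition~2 gives a point of contact. The generic rank of the transfer matrix of a structured linear system is also a largest number of vertex-disjoint paths \cite{Woude}.

\section{Conclusion}
The worst-case advantage of each IP class over atomic intervention is the maximum number of fixed points on its feedback digraph. For one target and equal value sets, a maximum flow computes it. When the value sets are unknown, a simple graphical condition decides whether a power law holds.

Three matters remain open. Our extremal constructions use free variables with many values, so the upper bounds need not be tight when those variables are restricted. We have not determined the exact price between two positive levels of the hierarchy. Nor have we evaluated $\theta$ in every graph where it is finite.

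\begin{thebibliography}{99}\small
\bibitem{AHLSW} N. Alon, A. Hassidim, E. Lubetzky, U. Stav and A. Weinstein. Broadcasting with side information. \emph{FOCS}, 2008.
\bibitem{Aracena} J. Aracena. Maximum number of fixed points in regulatory Boolean networks. \emph{Bull. Math. Biol.} 70, 2008.
\bibitem{BP} A. Balke and J. Pearl. Counterfactual probabilities: computational methods, bounds and applications. \emph{UAI}, 1994.
\bibitem{BBJK} Z. Bar-Yossef, Y. Birk, T. S. Jayram and T. Kol. Index coding with side information. \emph{IEEE Trans. Inf. Theory} 57, 2011.
\bibitem{Berker} R. E. Berker, I. Anagnostides, E. Tewolde, B. H. Zhang, T. Sandholm and V. Conitzer. What you earn from what you learn: characterization and complexity of the value of information. arXiv:2610.19488, 2026.
\bibitem{CLE} R. Carey, S. Lee and R. J. Evans. Toward a complete criterion for value of information in insoluble decision problems. arXiv:2407.09883, 2024.
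\bibitem{FSSSZ} J. Fox, A. Sah, M. Sawhney, D. Stoner and Y. Zhao. Triforce and corners. \emph{Math. Proc. Cambridge Philos. Soc.} 169, 2020.
\bibitem{GR} M. Gadouleau and S. Riis. Graph-theoretical constructions for graph entropy and network coding based communications. \emph{IEEE Trans. Inf. Theory} 57, 2011.
\bibitem{GABC} L. Gultchin, V. Aglietti, A. Bellot and S. Chiappa. Functional causal Bayesian optimization. \emph{UAI}, 2023.
\bibitem{LB} S. Lee and E. Bareinboim. Characterizing optimal mixed policies: where to intervene and what to observe. \emph{NeurIPS}, 2020.
\bibitem{Lin} C.-T. Lin. Structural controllability. \emph{IEEE Trans. Automat. Control} 19, 1974.
\bibitem{Lloyd} S. Lloyd et al. Closed timelike curves via postselection: theory and experimental test of consistency. \emph{Phys. Rev. Lett.} 106, 2011.
\bibitem{MCE} C. van Merwijk, R. Carey and T. Everitt. A complete criterion for value of information in soluble influence diagrams. \emph{AAAI}, 2022.
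\bibitem{NP} A. S. Nobandegani and I. N. Psaromiligkos. Probabilistic structural controllability in causal Bayesian networks. arXiv:1512.01885, 2015.
\bibitem{Riis} S. Riis. Information flows, graphs and their guessing numbers. \emph{Electron. J. Combin.} 14, R44, 2007.
\bibitem{RS} I. Z. Ruzsa and E. Szemer\'edi. Triple systems with no six points carrying three triangles. \emph{Colloq. Math. Soc. J\'anos Bolyai} 18, 1978.
\bibitem{Woude} J. W. van der Woude. A graph-theoretic characterization for the rank of the transfer matrix of a structured system. \emph{Math. Control Signals Systems} 4, 1991.
\end{thebibliography}

\section*{Appendix}
\subsection*{On Targets with Disjoint Basins: Details}
\head{Proof of Proposition 5:} We prove the two inequalities separately.

\head{From codes to CBNs.} Take a code of size $L$ and fix its most frequent broadcast. Let each node of $T$ draw its message uniformly and independently. A target does so privately, within its CPD. Let the free nodes keep records. The value of a driver in $\mathcal X^\ast$ is a list of claimed messages, one for each of its free ancestors in $T$, padded with an unused bit if necessary.

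The target $o$ reads a claim for each message of $K_o\cap T$ from a fixed member of $X_o$. It applies its decoder to these claims and the fixed broadcast, and requires the output to equal the messages in $T_o$.

Under an atomic intervention these outputs are constants. The sets $T_o$ are disjoint, so $v_0=1/M$. Truthful claims succeed whenever the fixed broadcast is the correct one, so $v_\infty\ge1/L$. Hence $\theta\ge\ln M/\ln L$, and therefore $\theta\ge\sigma$.

\head{From CBNs to codes.} Use the representation (\ref{eq:noise}), and assume $v_\infty>0$. Fix the noise outside $T$ at a value for which the section of $W$ has probability $\delta\ge v_\infty$. From now on, $\omega$ denotes the noise on $T$, $P$ its product law, $W$ this section, and $K_o$ the set $K_o\cap T$. Put $\mu=P(\,\cdot\mid W)$.

Order each $T_o$. For $r\in T_o$, let $J_r$ consist of $K_o$ and the nodes preceding $r$ in $T_o$. Define
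\[
\lambda_r(\omega_r,\omega_{J_r})=\frac{\mu(\omega_r\mid\omega_{J_r})}{P(\omega_r)},\qquad R_r=\bE_\mu\ln\lambda_r\ge0,
\]
where $\lambda_r=0$ if $\mu(\omega_{J_r})=0$.

By the chain rule, $\sum_{r\in T_o}R_r$ is the $\mu$-average of the relative entropy of $\mu(\omega_{T_o}\mid\omega_{K_o})$ with respect to $P(\omega_{T_o})$. This conditional law is supported on the set where $h_o(\,\cdot\,,A_o(\omega_{K_o}))=1$. That set has $P$-measure $\psi_o(A_o(\omega_{K_o}))$, where $\psi_o(a_{X_o})=\bE\,h_o(\omega_{T_o},a_{X_o})$. A law supported on a set of measure $p$ has relative entropy at least $-\ln p$. Disjointness gives $\prod_o\psi_o=\psi\le v_0$. Hence
\begin{equation}\label{eq:rates}
\sum_{r\in T}R_r\ \ge\ -\bE_\mu\ln\prod_o\psi_o(A_o(\omega_{K_o}))\ \ge\ -\ln v_0 .
\end{equation}

Fix $\eta>0$ and a large integer $N$, and put $M_r=\lceil e^{N(R_r-2\eta)}\rceil$. To each of the $M_r$ values of message $r$, assign an independent \emph{word} of $N$ independent samples of $\omega_r$. The receivers first try to guess their messages with no broadcast. Receiver $o$ treats the nodes $r\in T_o$ in order. Using the words it knows or has guessed for $J_r$, it guesses the first value whose word makes the product of $\lambda_r$ over the $N$ positions at least $e^{N(R_r-\eta)}$. If there is none, it guesses arbitrarily.

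Fix a message vector. Its words form $N$ independent samples of $P$, and all of them lie in $W$ with probability $\delta^N$. Condition on this event. The samples then have law $\mu$, so by the law of large numbers all the correct words meet their thresholds with probability tending to one. The incorrect words are still independent of the correct ones, and for fixed $\omega_{J_r}$ the $P$-mean of $\lambda_r$ is at most one. By Markov's inequality, the probability that some incorrect word meets its threshold against the correct words of $J_r$ is at most
\[
\sum_r(M_r-1)\,e^{-N(R_r-\eta)}\le|T|\,e^{-N\eta}.
\]
So for large $N$, all guesses are correct with unconditional probability at least $\delta^N/2$. By averaging, we can fix the words so that the set $Y$ of correctly guessed message vectors has density at least $\delta^N/2$ in the group $\prod_r\mathbb Z_{M_r}$.

Take $L=\lfloor2\delta^{-N}\ln M\rfloor+1$ independent uniform translates of $Y$. The expected number of uncovered vectors is at most $Me^{-L\delta^N/2}<1$, so some $L$ translates cover the group. The sender broadcasts the index of a translate containing the message vector. Each receiver subtracts the shift from the messages it knows, applies its guessing rule, and adds the shift back. This code makes no errors. Therefore
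\[
N\Big(\sum_rR_r-2\eta|T|\Big)\le\ln M\le\sigma\ln L\le\sigma N\ln(1/\delta)+O(\ln N),
\]
where the middle inequality is trivial if $M=1$. Let $N\to\infty$ and then $\eta\to0$. With (\ref{eq:rates}), this gives $v_0\ge\delta^\sigma\ge v_\infty^\sigma$, so $\theta\le\sigma$. \done

\subsection*{On the Triforce}
We recall why $s(\cF)=4$ for $\cF=\{\{1\},\{2\},\{3\}\}$ \cite{FSSSZ}. Put $d_i=\bP(\omega^{\{i\}}\in Y\mid\omega')$, and let $I$ be the indicator of $\omega'\in Y$. Then $t_{\cF}(Y)=\bE[d_1d_2d_3]$ and $\bE[I/d_i]\le1$, with $0/0=0$. H\"older's inequality gives
\[
\bP(Y)^4\le\bE[I\,d_1d_2d_3]\prod_i\bE[I/d_i]\le t_{\cF}(Y).
\]
Conversely, there are tripartite graphs with parts of size $m$ and $m^{2-o(1)}$ triangles in which every edge lies in exactly one triangle \cite{RS}. Let $Y$ be the set of triangles, under the uniform law, so that $\bP(Y)=m^{-1-o(1)}$. If all three hybrids lie in $Y$, then $\omega'$ is a triangle and $\omega=\omega'$. Hence $t_{\cF}(Y)=\bP(Y)/m^3=\bP(Y)^{4-o(1)}$.

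\end{document}
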